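\documentclass[10pt,a4paper]{article}
\usepackage[textwidth=15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\naive}{\widehat{\mu}^{\mathrm{NE}}}
\newcommand{\est}{\widetilde{\mu}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\intr}[1]{\llbracket #1 \rrbracket}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{An Elementary Analysis of High-Dimensional Multi-Task Averaging
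and Its Application to Kernel Mean Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of Marienwald, Fermanian and
Blanchard for multi-task averaging. Their estimator finds similar tasks by testing and then
averages over them. Its analysis consists of risk bounds, valid when the tests are correct,
and a proof that the tests are correct at a scale far below the estimation error. We obtain
the risk bounds from one quadratic form and a counting inequality. For kernel mean
embeddings, the analysis of the tests rested on Talagrand's inequality. We replace it by a
stopping time and the scalar Bernstein inequality, whose proof is included. Every constant
is recovered or improved, and one term disappears from the condition on the testing scale.
\end{abstract}

\section{INTRODUCTION}
When many means have to be estimated and some of them are close together, pooling data can
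reduce the error, even if nobody tells us which means are close. The model for this
{\em multi-task averaging} problem is
\begin{equation}\label{eq:model}
  \begin{cases}
  X^{(i)}_{\bullet}=(X^{(i)}_k)_{1\le k\le N_i}\stackrel{i.i.d.}{\sim}\Prob_i,
  \quad i\in\intr{B}:=\{1,\dots,B\};\\
  X^{(1)}_{\bullet},\dots,X^{(B)}_{\bullet}\text{ independent.}
  \end{cases}
\end{equation}
Each {\em task} $\Prob_i$ is a square integrable distribution on a separable real Hilbert
space, with mean $\mu_i$ and covariance operator $\Sigma_i$. Its sample is called a
{\em bag}. An estimator is judged by
$\MSE(i,\widehat\mu_i):=\E\norm{\widehat\mu_i-\mu_i}^2$, and the benchmark is the naive
estimator
\[
  \naive_i:=\frac1{N_i}\sum_{k=1}^{N_i}X^{(i)}_k,\qquad
  \MSE(i,\naive_i)=\frac{\tr\Sigma_i}{N_i}.
\]
The leading example is kernel mean embedding (KME), where the observations are images of raw
data under the feature map of a bounded kernel.

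\citet{MFB}, hereafter MFB, proved that shrinking each $\naive_i$ towards neighbors selected
by testing can beat the benchmark by a factor that grows with the effective dimension. Their
result consists of two theorems on the risk, stated in terms of certain bad events, and two
propositions showing that these events are unlikely for Gaussian and for bounded data. This
note proves all four statements without quoting any concentration inequality.

\subsection{Relation to Previous Work}
Improving on empirical means by shrinkage goes back to \citet{Stein}, and the multi-task
formulation is that of \citet{Feldman}. The estimator, the tests and the statements below
are due to MFB, apart from the improvements that we point out.

For the risk bounds we keep their bias--variance decomposition. We write it as a quadratic
form in the weights, as do \citet{BFM}, who extend the method to heterogeneous tasks. To
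average over tasks, MFB maximize a convex function of the cluster sizes over a polytope. We
use instead a one-line count, which is the easy clique-cover case of the Caro--Wei bound in
graph theory and is implicit in their treatment of the second theorem.

Most of the work in MFB concerns bounded data. They apply both tails of Talagrand's
inequality to the norm of an empirical mean and prove a lower bound on the expected norm.
They then reach inner products and the test statistic by subtracting squared norms whose
leading terms cancel. Later, \citet{BF} studied the same statistic for unequal bag sizes, in
terms of the finer quantity $\tr\Sigma^2$; we do not pursue that refinement. The standard
tools for such bounds are the inequalities for degenerate U-statistics of \citet{GLZ} and
\citet{HRB}, which are themselves derived from Talagrand's inequality. The vector Bernstein
inequality of \citet{PS} is more elementary, but MFB explain that it is too coarse here.

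Like \citet{HRB}, we regard a degenerate U-statistic as a martingale. The difference is that
we control its conditional variance through the martingale itself, by stopping it. Combining
the inequality of \citet{Freedman} with a proof that a squared norm never leaves a prescribed
range is a known device in online learning and stochastic optimization \citep{DHK,GDG}. Our
contribution is to observe that it makes all the empirical process theory in MFB unnecessary.

Section~\ref{sec:method} recalls the method and explains the idea of the proof.
Section~\ref{sec:theory} states the results. They are proved in
Appendices~\ref{apx:risk} to~\ref{apx:bounded}.

\section{METHOD}\label{sec:method}

\subsection{The Estimator}
Write $\Delta_{ij}:=\norm{\mu_i-\mu_j}$ and $\eps_i:=\naive_i-\mu_i$. Let
$T_{ij}\in\{0,1\}$ be tests, where $T_{ij}=1$ declares $\Delta_{ij}$ small, and set
$T_{ii}=1$ throughout. The neighbors of task $i$ are $V_i:=\{j:T_{ij}=1\}$, and
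$V_i^*:=V_i\setminus\{i\}$. Given $\gamma_i\in[0,1]$, the estimator of MFB is
\begin{equation}\label{eq:est}
  \est_i:=\gamma_i\naive_i+\frac{1-\gamma_i}{|V_i|}\sum_{j\in V_i}\naive_j .
\end{equation}

\subsection{Overview of the Argument}
Once the data are centered, most terms in the analysis are inner products of some $\eps_i$
with a vector independent of bag $i$. Conditionally on that vector, they are sums of
independent real variables. The only difficulty is the interaction of a bag with itself.

Let $\xi_1,\dots,\xi_N$ be the centered observations of one bag, divided by $N$, and let
$S_n=\xi_1+\dots+\xi_n$. Then
\begin{equation}\label{eq:square}
  \norm{S_n}^2=\sum_{k\le n}\norm{\xi_k}^2+Q_n,\qquad
  Q_n:=\sum_{\substack{k,\ell\le n\\k\ne\ell}}\inner{\xi_k,\xi_\ell}
  =2\sum_{k\le n}\inner{S_{k-1},\xi_k}.
\end{equation}
Each increment of the martingale $Q_n$ involves $\xi_k$ in the single direction $S_{k-1}$.
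Its conditional variance is therefore governed by the operator norm of the covariance rather
than by its trace, and this is the source of the gain in high dimension. Thus $Q_n$ is small
until the walk $S_n$ leaves a given ball. By~\eqref{eq:square}, the walk cannot leave the
ball while $Q_n$ is small. Looking at the first exit time proves both bounds together
(Lemma~\ref{lem:bag}).

\section{THEORETICAL RESULTS}\label{sec:theory}
We work in model~\eqref{eq:model} and fix $\sbar>0$ with $\MSE(i,\naive_i)\le\sbar^2$ for all
$i$. The two kinds of testing error are the events
\begin{align*}
  A(\tau)&:=\{\exists\, i,j:\ \Delta_{ij}^2\ge\tau\sbar^2\text{ and }T_{ij}=1\},\\
  B(\tau')&:=\{\exists\, i,j:\ \Delta_{ij}^2\le\tau'\sbar^2\text{ and }T_{ij}=0\}.
\end{align*}
In both theorems, $\tau>0$ and $\tau'\ge0$ are arbitrary, and $\cN$ is the least number of
balls of radius $\sqrt{\tau'}\,\sbar/2$ that cover $\{\mu_1,\dots,\mu_B\}$.

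\subsection{Tests Independent of the Estimators}

\begin{theorem}[MFB, Section 3.1]\label{th:indep}
Let the family of tests be independent of the bags, and compute the MSE conditionally on the
tests. In~\eqref{eq:est}, take
\[
  \gamma_i=\frac{\tau|V_i^*|}{(1+\tau)|V_i^*|+1}.
\]
Outside $A(\tau)$,
\begin{equation}\label{eq:indep1}
  \forall i\in\intr B:\quad
  \MSE(i,\est_i)\le\frac{\tau|V_i^*|+1}{(1+\tau)|V_i^*|+1}\,\sbar^2 .
\end{equation}
Outside $A(\tau)\cup B(\tau')$,
\begin{equation}\label{eq:indep2}
  \frac1B\sum_{i=1}^B\MSE(i,\est_i)\le
  \Big(\frac{\tau}{1+\tau}+\frac{\cN}{B}\frac1{1+\tau}\Big)\sbar^2 .
\end{equation}
\end{theorem}

\subsection{Tests and Estimators Computed from the Same Data}
Without independence, the noise is controlled through two more events:
\[
  C(\tau):=\Big\{\max_{i\ne j}|\inner{\eps_i,\eps_j}|>\tau\sbar^2\Big\},\qquad
  C'(\tau):=\Big\{\max_i\norm{\eps_i}^2>(1+\tau)\sbar^2\Big\}.
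\]

\begin{theorem}[MFB, Section 3.2]\label{th:same}
Let the tests be arbitrary and take $\gamma_i=\tau/(1+\tau)$ in~\eqref{eq:est}. Outside
$A(\tau)\cup B(\tau')\cup C(\tau)\cup C'(\tau)$,
\begin{align}
  \forall i\in\intr B:\quad\norm{\est_i-\mu_i}^2
  &\le2\sbar^2\Big(\tau+\frac{\tau+|V_i|^{-1}}{1+\tau}\Big),\label{eq:same1}\\
  \frac1B\sum_{i=1}^B\norm{\est_i-\mu_i}^2
  &\le2\sbar^2\Big(\tau+\frac\tau{1+\tau}+\frac\cN B\frac1{1+\tau}\Big).\label{eq:same2}
\end{align}
\end{theorem}
MFB state this for $\tau'\ge\tau$, although their applications have $\tau'<\tau$. The proof
needs no relation between the two.

\subsection{The Gaussian Setting}
The theorems are useful when the four events are unlikely for a small $\tau$ and a comparable
$\tau'$. For Gaussian data this follows from a classical Chernoff bound, which we include for
completeness.

\begin{proposition}[MFB, Section 3.3]\label{prop:gauss}
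Let each $\Prob_i$ be Gaussian on $\mathbb R^d$ with identity covariance, $N_i=N$ and
$\sbar^2=d/N$. For $\alpha\in(0,1)$, put $\delta:=d^{-1}\log(B^2/\alpha)$ and
\[
  T_{ij}:=\ind{\norm{\naive_i-\naive_j}^2\le\zeta\sbar^2},\qquad
  \zeta:=\big(\sqrt{2+\tau}-4\sqrt\delta\big)^2 .
\]
If $\tau\ge\max(10^3\delta,\sqrt{10^3\delta})$, then each of the events $A(\tau)$,
$B(\tau/3)$ and $C(\tau)\cup C'(\tau)$ has probability at most $\alpha$.
\end{proposition}

\subsection{The Kernel Mean Embedding Framework}
For KME, the assumptions of MFB are that, for some $L,\deff>0$ and all $i,k$,
\begin{equation}\label{eq:BS}\tag{BS}
  N_i=N\ge2,\qquad\norm{X_k^{(i)}}\le L\text{ a.s.},\qquad
  \deff\norm{\Sigma_i}_{\mathrm{op}}\le\tr\Sigma_i\le N\sbar^2 .
\end{equation}
For $i\neq j$, the test is $T_{ij}:=\ind{U_{ij}<\tau\sbar^2/2}$, where
\[
  U_{ij}:=\frac1{N(N-1)}\sum_{k\ne\ell}
  \Big(\inner{X^{(i)}_k,X^{(i)}_\ell}+\inner{X^{(j)}_k,X^{(j)}_\ell}\Big)
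  -2\inner{\naive_i,\naive_j}
\]
is the usual unbiased estimator of $\Delta_{ij}^2$.

\begin{proposition}\label{prop:kernel}
Assume~\eqref{eq:BS}. For $t\ge1$, put
\begin{equation}\label{eq:q}
  q:=2\Big(\sqrt{\frac t\deff}+\frac{Lt}{N\sbar}\Big),\qquad\kappa:=4q+7q^2 .
\end{equation}
If $\tau\ge48\kappa$, the tests above satisfy
\[
  \Prob\big[A(\tau)\cup B(\tau/4)\cup C(\tau/48)\cup C'(\tau/48)\big]\le3B^2e^{-t}.
\]
\end{proposition}

\paragraph{Discussion.}
\begin{itemize}
\item This contains the corresponding proposition of MFB (Section 3.4). They bound the
probability of $A(\tau)\cup B(\tau/4)\cup C(\tau/7)\cup C'(\tau/48)$, a subset of our event,
by $14B^2e^{-t}$. Their condition is $\tau\ge144\tau_{\min}$, where
\[
  \tau_{\min}:=r\max(\sqrt2,r),\qquad
  r:=5\bigg(\sqrt{\Big(\frac1\deff+\frac L{N\sbar}\Big)t}+\frac{Lt}{N\sbar}\bigg).
\]
Since $q\le2r/5$, we have $\kappa\le1.6\,r+1.12\,r^2\le3\tau_{\min}$, so their condition
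implies ours.
\item The term $\sqrt{Lt/(N\sbar)}$ present in $r$ is absent from $q$. When $\sbar$ is of
order $N^{-1/2}$, the contribution of the bag size to $\tau$ is thus of order $N^{-1/2}$
instead of $N^{-1/4}$.
\item Together with Theorem~\ref{th:same}, the proposition gives the complete guarantee for
KME. For any $\tau\ge48\kappa$, the bounds \eqref{eq:same1} and~\eqref{eq:same2} hold with
$\tau'=\tau/4$, with probability at least $1-3B^2e^{-t}$.
\end{itemize}

\section{CONCLUSION}
The blessing of dimensionality in multi-task averaging can be proved with one-dimensional
tools, because each new observation meets the previous ones in only one direction. The
argument needs no supremum of an empirical process, no estimate of an expected norm and, for
bounded data, no lower deviation bound for a norm.

\appendix

\section{Proof of Theorems~\ref{th:indep} and~\ref{th:same}}\label{apx:risk}
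In all the appendices we divide the data (and $L$) by $\sbar$, so that $\sbar=1$.

Fix $i$ and write $\gamma=\gamma_i$, $v=|V_i|$ and $m=v-1$. Then
$\est_i=\sum_{j\in V_i}w_j\naive_j$, with convex weights $w_j=\gamma\ind{j=i}+(1-\gamma)/v$.
Hence
\[
  \est_i-\mu_i=\beta+\sum_{j\in V_i}w_j\eps_j,\qquad
  \beta:=\sum_{j\in V_i^*}w_j(\mu_j-\mu_i).
\]
Outside $A(\tau)$, the triangle inequality gives $\norm\beta^2\le\tau(1-w_i)^2$. Put
\[
  F:=\tau(1-w_i)^2+\sum_{j\in V_i}w_j^2 .
\]

\paragraph{Proof of~\eqref{eq:indep1}.}
Given the tests, the $\eps_j$ are independent and centered with $\E\norm{\eps_j}^2\le1$, so
$\MSE(i,\est_i)\le F$. With $D=1+\tau m+m$, the weights are $w_i=(1+\tau m)/D$ and $w_j=1/D$
for $j\in V_i^*$. Therefore
\[
  F=\frac{\tau m^2+(1+\tau m)^2+m}{D^2}=\frac{1+\tau m}{D},
\]
which is~\eqref{eq:indep1}. This fraction is at most $1$, so adding $\tau$ to its numerator
and denominator cannot decrease it. This gives
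\begin{equation}\label{eq:F}
  F\le\frac{\tau+v^{-1}}{1+\tau}.
\end{equation}

\paragraph{Proof of~\eqref{eq:same1}.}
Outside $C(\tau)\cup C'(\tau)$ we have $\inner{\eps_j,\eps_k}\le\tau+\ind{j=k}$ for all
$j,k$. Thus $\norm{\sum_jw_j\eps_j}^2\le\tau+\sum_jw_j^2$, and
$\norm{\est_i-\mu_i}^2\le2(\tau+F)$. Now $1-w_i=(1-v^{-1})(1-\gamma)$ and
$\sum_jw_j^2=v^{-1}+(1-v^{-1})\gamma^2$, so
\[
  F\le v^{-1}+(1-v^{-1})\big[\gamma^2+\tau(1-\gamma)^2\big].
\]
For $\gamma=\tau/(1+\tau)$ the bracket equals $\tau/(1+\tau)$. So~\eqref{eq:F} holds again,
and \eqref{eq:same1} follows.

\paragraph{Proof of~\eqref{eq:indep2} and~\eqref{eq:same2}.}
Assign each task to one ball of the covering that contains its mean. Outside $B(\tau')$,
tasks assigned to the same ball are all neighbors of each other, so together they contribute
at most $1$ to $\sum_i|V_i|^{-1}$. Hence $\sum_i|V_i|^{-1}\le\cN$, and
averaging~\eqref{eq:F} over $i$ gives both bounds. \qed

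\section{Proof of Proposition~\ref{prop:gauss}}\label{apx:gauss}

\begin{lemma}\label{lem:gauss}
Let $Z$ be Gaussian with mean $\mu$ and covariance $s^2I_d$, where $s>0$, and let
$a=(\norm\mu^2+s^2d)^{1/2}$. For $t>0$, each of the events $\norm Z\ge a+s\sqrt{2t}$ and
$\norm Z\le a-s\sqrt{2t}$ has probability at most $e^{-t}$.
\end{lemma}
\begin{proof}
We may assume that $s=1$ and that $x:=a\pm\sqrt{2t}$ is positive. Put $\theta=1-a/x<1$.
Since $-\log(1-\theta)\le\theta/(1-\theta)$,
\[
  \E e^{\theta\norm Z^2/2}
  =(1-\theta)^{-d/2}\exp\Big(\frac{\theta\norm\mu^2}{2(1-\theta)}\Big)
  \le\exp\Big(\frac{\theta a^2}{2(1-\theta)}\Big)=e^{a(x-a)/2}.
\]
For either sign, the event is $\{\theta\norm Z^2\ge\theta x^2\}$, and $\theta x^2=x(x-a)$.
Markov's inequality bounds its probability by $e^{-(x-a)^2/2}=e^{-t}$.
\end{proof}

Take $t=\delta d$, so that $B^2e^{-t}=\alpha$. After normalization, $\eps_i$ has covariance
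$I_d/d$. The condition on $\tau$ gives $(2+\tau)\delta\le3\tau^2/10^3\le(\tau/18)^2$, whence
\[
  \sqrt{2+\tau}-\sqrt{2+\tau/3}\ge\frac{\tau}{3\sqrt{2+\tau}}\ge6\sqrt\delta .
\]
It follows that $\sqrt{2+\tau/3}+2\sqrt\delta\le\sqrt\zeta\le\sqrt{2+\tau}-2\sqrt\delta$.
For $i\ne j$, apply Lemma~\ref{lem:gauss} to $\naive_i-\naive_j$, for which
$a^2=2+\Delta_{ij}^2$ and $s\sqrt{2t}=2\sqrt\delta$. If $\Delta_{ij}^2\ge\tau$ or
$\Delta_{ij}^2\le\tau/3$, the test $T_{ij}$ errs with probability at most $e^{-t}$. A union
bound settles $A(\tau)$ and $B(\tau/3)$.

Next let $u=\sqrt{2\delta}$, so that $2u+u^2\le\tau$. By Lemma~\ref{lem:gauss},
$\norm{\eps_i}\le1+u$ except with probability $e^{-t}$. For $i<j$, given $\eps_j$, the
variable $\inner{\eps_i,\eps_j}$ is centered normal with variance $\norm{\eps_j}^2/d$. So
$|\inner{\eps_i,\eps_j}|\le u\norm{\eps_j}$ except with probability $2e^{-t}$. Together these
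bounds exclude $C(\tau)\cup C'(\tau)$, and their failure probabilities add up to at most
$B^2e^{-t}=\alpha$. \qed

\section{Results in the Bounded Setting}\label{apx:bounded}

\subsection{Concentration for One Bag}
We start with a weak form of Bernstein's inequality for martingales \citep{Freedman}.

\begin{lemma}\label{lem:bern}
Let $c,s,t>0$. Let $Y_1,\dots,Y_N$ be real variables adapted to a filtration $(\cF_k)$, with
$|Y_k|\le c$, $\E[Y_k|\cF_{k-1}]=0$ and $\E[Y_k^2|\cF_{k-1}]\le s^2/N$. Then
$\Prob\big[\sum_kY_k>2s\sqrt t+ct\big]\le e^{-t}$.
\end{lemma}
\begin{proof}
Let $\lambda=t/(s\sqrt t+ct)\le\min(1/c,\sqrt t/s)$. As $e^y\le1+y+y^2$ for $|y|\le1$, we have
$\E[e^{\lambda Y_k}|\cF_{k-1}]\le e^{\lambda^2s^2/N}$, and so
$\E e^{\lambda\sum_kY_k}\le e^{\lambda^2s^2}$. By Markov's inequality,
$\sum_kY_k\le\lambda s^2+t/\lambda\le2s\sqrt t+ct$ except with probability $e^{-t}$.
\end{proof}

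Assume~\eqref{eq:BS} with $\sbar=1$, and let $t\ge1$. Fix a bag and drop its index. Put
$\xi_k=(X_k-\mu)/N$ and $\cF_k=\sigma(\xi_1,\dots,\xi_k)$. Define $S_n$ and $Q_n$ as
in~\eqref{eq:square}, so that $S_0=0$ and $S_N=\eps$. With $b:=2L/N$, we have
\[
  \norm{\xi_k}\le b,\qquad\E\norm{\xi_k}^2\le\frac1N,\qquad
  \E\inner{h,\xi_k}^2\le\frac{\norm h^2}{N\deff}\quad\text{for every fixed }h,
\]
and $q=2\sqrt{t/\deff}+bt$. Lemma~\ref{lem:bern}, used for both signs with $c=b$ and
$s=\deff^{-1/2}$, gives
\begin{equation}\label{eq:lin}
  \Prob\Big[\Big|\sum_{k=1}^N\inner{h_k,\xi_k}\Big|>q\Big]\le2e^{-t}
  \qquad\text{if each $h_k$ is $\cF_{k-1}$-measurable and }\norm{h_k}\le1 .
\end{equation}

\begin{lemma}\label{lem:bag}
Let $R:=1+3q$. With probability at least $1-3e^{-t}$,
\[
  |Q_N|\le2qR\qquad\text{and}\qquad\norm\eps^2\le1+\kappa\le R^2 .
\]
\end{lemma}
\begin{proof}
The variables $\norm{\xi_k}^2-\E\norm{\xi_k}^2$ satisfy the assumptions of
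Lemma~\ref{lem:bern} with $c=b^2$ and $s=b$, because $\E\norm{\xi_k}^4\le b^2/N$. So, except
with probability $e^{-t}$,
\[
  \sum_{k=1}^N\norm{\xi_k}^2\le1+2b\sqrt t+b^2t=(1+b\sqrt t)^2\le(1+q)^2 .
\]
Let $\nu$ be the first $n\le N$ with $\norm{S_n}>R$, and $\nu=N$ if there is none. The vector
$h_k=\ind{k\le\nu}S_{k-1}/R$ is $\cF_{k-1}$-measurable and has norm at most $1$. Moreover
$Q_\nu=2R\sum_{k=1}^N\inner{h_k,\xi_k}$. By~\eqref{eq:lin}, $|Q_\nu|\le2qR$ except with
probability $2e^{-t}$.

When both bounds hold, \eqref{eq:square} gives
\[
  \norm{S_\nu}^2\le(1+q)^2+2qR=1+\kappa\le R^2 .
\]
Hence the walk has not left the ball, $\nu=N$, and the bounds on $Q_\nu$ and $S_\nu$ are the
ones claimed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}
Write $Q^{(i)}$ for the variable $Q_N$ of bag $i$. Consider the event on which the conclusion
of Lemma~\ref{lem:bag} holds for every bag and
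\[
  |\inner{\mu_i-\mu_j,\eps_i}|\le q\Delta_{ij}\quad(i\ne j),\qquad
  |\inner{\eps_j,\eps_i}|\le q\norm{\eps_j}\quad(i<j).
\]
Each displayed inequality fails with probability at most $2e^{-t}$. This is~\eqref{eq:lin} for
bag $i$ with $h_k$ constant, after conditioning on bag $j$ in the second case. The event
therefore fails with probability at most
\[
  \big(3B+2B(B-1)+B(B-1)\big)e^{-t}=3B^2e^{-t}.
\]
We show that on it none of the four bad events occurs.

First, $\norm{\eps_i}^2\le1+\kappa$, and $|\inner{\eps_i,\eps_j}|\le qR\le\kappa$ for
$i\ne j$. As $\kappa\le\tau/48$, this excludes $C'(\tau/48)$ and $C(\tau/48)$.

Second, for $i\ne j$, substituting $X_k^{(i)}=\mu_i+N\xi_k^{(i)}$ in the definition of
$U_{ij}$, and likewise for $j$, gives
\[
  U_{ij}-\Delta_{ij}^2=2\inner{\mu_i-\mu_j,\eps_i-\eps_j}-2\inner{\eps_i,\eps_j}
  +\frac N{N-1}\big(Q^{(i)}+Q^{(j)}\big).
\]
Since $N/(N-1)\le2$ and $4q\Delta_{ij}\le\Delta_{ij}^2/4+16q^2$,
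\[
  |U_{ij}-\Delta_{ij}^2|\le4q\Delta_{ij}+10qR
  \le\frac{\Delta_{ij}^2}4+10q+46q^2
  \le\frac{\Delta_{ij}^2}4+7\kappa<\frac{\Delta_{ij}^2}4+\frac{3\tau}{16}.
\]
If $\Delta_{ij}^2\ge\tau$, then $U_{ij}>3\tau/4-3\tau/16>\tau/2$, so $T_{ij}=0$. If
$\Delta_{ij}^2\le\tau/4$, then $U_{ij}<5\tau/16+3\tau/16=\tau/2$, so $T_{ij}=1$. The diagonal
tests $T_{ii}=1$ never err. This excludes $A(\tau)$ and $B(\tau/4)$. \qed

\begin{thebibliography}{99}

\bibitem[Blanchard and Fermanian(2021)]{BF}
G.~Blanchard and J.-B. Fermanian.
Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure.
arXiv:2109.01730, 2021.

\bibitem[Blanchard et~al.(2024)]{BFM}
G.~Blanchard, J.-B. Fermanian and H.~Marienwald.
Estimation of multiple mean vectors in high dimension.
arXiv:2403.15038, 2024.

\bibitem[Dani et~al.(2008)]{DHK}
V.~Dani, T.~P. Hayes and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
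In {\em Conference on Learning Theory}, 2008.

\bibitem[Feldman et~al.(2014)]{Feldman}
S.~Feldman, M.~R. Gupta and B.~A. Frigyik.
Revisiting Stein's paradox: multi-task averaging.
{\em Journal of Machine Learning Research}, 15, 2014.

\bibitem[Freedman(1975)]{Freedman}
D.~A. Freedman.
On tail probabilities for martingales.
{\em Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Gin\'e et~al.(2000)]{GLZ}
E.~Gin\'e, R.~Lata{\l}a and J.~Zinn.
Exponential and moment inequalities for U-statistics.
In {\em High Dimensional Probability II}. Birkh\"auser, 2000.

\bibitem[Gorbunov et~al.(2020)]{GDG}
E.~Gorbunov, M.~Danilova and A.~Gasnikov.
Stochastic optimization with heavy-tailed noise via accelerated gradient clipping.
In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem[Houdr\'e and Reynaud-Bouret(2003)]{HRB}
C.~Houdr\'e and P.~Reynaud-Bouret.
Exponential inequalities, with constants, for U-statistics of order two.
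In {\em Stochastic Inequalities and Applications}. Birkh\"auser, 2003.

\bibitem[Marienwald et~al.(2020)]{MFB}
H.~Marienwald, J.-B. Fermanian and G.~Blanchard.
High-dimensional multi-task averaging and application to kernel mean embedding.
arXiv:2011.06794, 2020.

\bibitem[Pinelis and Sakhanenko(1986)]{PS}
I.~F. Pinelis and A.~I. Sakhanenko.
Remarks on inequalities for large deviation probabilities.
{\em Theory of Probability and Its Applications}, 30(1):143--148, 1986.

\bibitem[Stein(1956)]{Stein}
C.~Stein.
Inadmissibility of the usual estimator for the mean of a multivariate normal distribution.
In {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics and
Probability}, 1956.

\end{thebibliography}
\end{document}
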